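# An exact dual algorithm for the minimum covering ball problem with iterations of quadratic bit complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavaleiro and Alizadeh (2017) implemented the directional search of Dearing and Zeck's algorithm for the minimum covering ball of $m$ points in $\mathbb R^n$ with $O(n^2)$ operations on real numbers. For points with $L$-bit integer coordinates, we carry out this search exactly and deterministically in $\tilde O(n^2L)$ *bit* operations. Up to logarithmic factors, this is the worst-case cost of writing down the center. The best exponent of $n$ available from earlier methods is $9/4$. With a randomized choice of the entering point, our bound also covers the optimality check, apart from a one-time cost of $\tilde O(mn^2L)$.

## 1 Introduction

Let $\mathcal P=\{p_1,\dots,p_m\}$ be a set of $m\ge2$ points in $\mathbb R^n$. Its minimum covering ball $MB(\mathcal P)$ has the center $x$ and radius $r$ that solve

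$$\min\ r^2\quad\text{s.t.}\quad \|p_i-x\|^2\le r^2,\quad i=1,\dots,m. \tag{1}$$

This ball is determined by at most $n+1$ of the points. Megiddo (1984) and Welzl (1991) find it in linear time when $n$ is fixed. For larger dimensions there are pivoting methods, among them those of Gärtner and Schönherr (2000) and Fischer, Gärtner and Kutz (2003), and the dual algorithm of Dearing and Zeck (2009). Cavaleiro and Alizadeh (2017) lowered the cost of the directional search in this last algorithm from $O(n^3)$ to $O(n^2)$ operations by updating a QR factorization. Their count treats real numbers at unit cost. It also leaves out the optimality check, which takes $O(mn)$ operations.

The unit-cost assumption hides a large factor when the iterates must be exact. Suppose from now on that the coordinates are integers of absolute value less than $2^L$. Each coordinate of an iterate may then have $\Omega(nL)$ bits. We count bit operations on a random access machine, and $\tilde O$ hides factors polylogarithmic in $m,n,L$. Earlier work offers three ways to perform a directional search exactly.

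- Integer-preserving updates of an inverse or a factorization (Edmonds 1967; Gärtner and Schönherr 2000; Escobedo 2022) cost $\tilde O(n^3L)$.
- For $m=O(n)$, dynamic matrix inversion performs a pivot in $O(n^{1.529})$ field operations (van den Brand 2021), and the exponent has recently fallen just below $3/2$ (arXiv:2612.46974). Exact answers cost a further factor of about $nL$. The fixed-precision version of Anand et al. (2024) pays instead for the logarithm of the condition number, which can be just as large.
- Solving each linear system afresh by high-order lifting (Storjohann 2005; Birmpilis et al. 2019) costs about as much as a matrix product. With the exponent bound of OpenAI (2026), this is $\tilde O(n^{9/4+o(1)}L)$, the best of the three.

We show that $\tilde O(n^2L)$ bit operations suffice. The iterates are those of Dearing and Zeck, the input may be degenerate or ill-conditioned, and fast matrix multiplication is not used. The table gives the costs for $m\ge n$, without logarithmic factors.

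| Method | Directional search | Optimality check |
|---|---|---|
| Integer-preserving updates | $n^3L$ | $mn^2L$ |
| Fast matrix multiplication | $n^{9/4+o(1)}L$ | $mn^{5/4+o(1)}L$ |
| This paper, deterministic | $n^2L$ | $mnL$ |
| This paper, randomized check | $n^2L$ | $n^2L$, plus $mn^2L$ per run |

The bound $n^2L$ is optimal for implementations that write down their centers. Our results concern the cost of an iteration, and we prove no new bound on the number of iterations.

An exact inverse occupies about $n^3L$ bits, so we cannot afford to update it explicitly. We show that the difference of two inverses can be compressed to $\tilde O(n^2L)$ bits, at a cost proportional to the number of updates between them. The fractional part is compressed as in the outer product adjoint formula of Storjohann (2015); see also Birmpilis et al. (2021). The integer part is recovered from an elimination whose precision follows the size of the pivots, which avoids any dependence on the condition number. The compressed differences are arranged by the methods of Bentley and Saxe (1980) and Overmars and van Leeuwen (1981). A counterpart for generic matrices over a field is the dynamic Frobenius form of Karczmarz and Sankowski (2023). Our randomized optimality check combines the sampling of Clarkson (1995) with a hashing idea of Nisan (1993).

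Section 2 recalls the algorithm. Section 3 reduces its directional search to two linear systems with small integer data. Section 4 gives the exact implementation. Section 5 proves the main result, Theorem 3, and the matching lower bound.

## 2 The algorithm of Dearing and Zeck

The *circumcenter* of an affinely independent set $\mathcal S$ is the unique point of $\operatorname{aff}(\mathcal S)$ that is equidistant from all points of $\mathcal S$. We call $\mathcal S$ a *support set* if its circumcenter lies in the relative interior of $\operatorname{conv}(\mathcal S)$. The circumcenter is then the center of $MB(\mathcal S)$.

### 2.1 Initialization

Take any two points of $\mathcal P$ as $\mathcal S$, and their midpoint as $x$.

### 2.2 Iteration

An iteration starts from a support set $\mathcal S$ and its circumcenter $x$.

1. *Optimality check.* Choose a point $p\in\mathcal P$ outside $MB(\mathcal S)$. If there is none, stop.

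2. *Update of $\mathcal S$.* If $p\in\operatorname{aff}(\mathcal S)$, write $x=\sum\pi_jp_j$ and $p=\sum\omega_jp_j$ as affine combinations of $\mathcal S$, and remove a point $p_k$ that minimizes $\pi_k/\omega_k$ subject to $\omega_k>0$. In either case, add $p$ to $\mathcal S$.

3. *Directional search.* Let $\mathcal S'=\mathcal S\setminus\{p\}$. Move $x$ within $\operatorname{aff}(\mathcal S)$, orthogonally to $\operatorname{aff}(\mathcal S')$ and toward $p$, until one of the following happens.
   - The point $x$ lies on a facet $\operatorname{conv}(\mathcal S\setminus\{p_k\})$ with $p_k\in\mathcal S'$. Remove $p_k$ and repeat Step 3. This case has priority in a tie.
   - The point $x$ is equidistant from all of $\mathcal S$. The iteration ends.

At the start of every search, $\mathcal S$ is affinely independent and $x\in\operatorname{conv}(\mathcal S)$. Moreover, $x$ is equidistant from the points of $\mathcal S'$ and at least as far from $p$. Each iteration ends with a support set of larger radius, so the algorithm stops with $MB(\mathcal P)$ (Dearing and Zeck 2009).

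An iteration adds one point, and each of its searches except the last removes one. Hence the first $J$ iterations contain at most $2J$ searches.

## 3 Directional search via a single ratio test

Theorem 1 of Cavaleiro and Alizadeh narrows the facet in Step 3 to two candidates, which are then compared by null-space computations. We need a form of the search in which the numbers do not grow from one search to the next. It uses one ratio test, of the kind found in Wolfe (1976) and Goldfarb and Idnani (1983).

We use the following notation, where both sums are affine combinations of $\mathcal S'$:

- $c=\sum\pi_jp_j$ is the circumcenter of $\mathcal S'$, and $\rho$ is its distance to the points of $\mathcal S'$;
- $p'=\sum\omega_jp_j$ is the orthogonal projection of $p$ onto $\operatorname{aff}(\mathcal S')$;
- $\theta_0$ is the coefficient of $p$ when $x$ is written as a convex combination of $\mathcal S$.

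**Theorem 1.** *The search follows the ray $x(\theta)=c+\theta(p-p')$, $\theta\ge\theta_0$. The point of this ray that is equidistant from $\mathcal S$ has parameter*

$$\theta_b=\frac{\|p-c\|^2-\rho^2}{2\|p-p'\|^2}. \tag{2}$$

*If $\pi_k=\theta_0\omega_k$ for some $k$, the facet opposite $p_k$ is met at $\theta_f=\theta_0$. Otherwise the first facet is met at*

$$\theta_f=\min\{\pi_j/\omega_j:\ \omega_j>0\}, \tag{3}$$

*and it is opposite a point that attains the minimum. If another search follows, it starts with $\theta_0=\theta_f$.*

*Proof.* The projection of $x$ onto $\operatorname{aff}(\mathcal S')$ is $x-\theta_0(p-p')$. By Pythagoras it is equidistant from $\mathcal S'$, so it equals $c$. This gives the ray. For $p_j\in\mathcal S'$,

$$\|x(\theta)-p\|^2-\|x(\theta)-p_j\|^2=\|p-c\|^2-\rho^2-2\theta\|p-p'\|^2,$$

which gives (2). Finally,

$$x(\theta)=\sum_j(\pi_j-\theta\omega_j)p_j+\theta p. \tag{4}$$

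The coefficients in (4) are nonnegative at $\theta_0$, and the facet opposite $p_k$ is met when the coefficient of $p_k$ is the first to vanish. Since $\sum\omega_j=1$, the set in (3) is nonempty. The coefficient of $p$ in $x(\theta_f)$ is $\theta_f$. ∎

The first search of an iteration has $\theta_0=0$ if Step 2 removed no point. If Step 2 removed $p_k$, then $\theta_0$ is the ratio $\pi_k/\omega_k$ found there, by (4) with $p'=p$. Thus $\theta_0$ is always zero or a single ratio $\pi_k/\omega_k$.

If $\mathcal S'$ has one point, then $\theta_0\le\theta_b=1/2$ and $\theta_f=1$. So $\mathcal S'$ never becomes empty.

## 4 The exact implementation

Multiplication, division with remainder and the extended gcd of $b$-bit integers take $b\log^{O(1)}b$ bit operations (von zur Gathen and Gerhard 2013). Fractions are kept in lowest terms, and $\log$ has base 2.

Fix integers $\nu\le N\le2^\ell$. A number, vector or matrix is *short* if its entries are integers of absolute value less than $2^\ell$. A fraction is *long* if its numerator and denominator have $O(\nu\ell)$ bits. In the general statements below, $\tilde O$ hides factors polylogarithmic in the parameters of the statement.

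### 4.1 Compressing a matrix with small minors

**Definition.** A rational matrix has *height at most $H$* if its minors, of all orders, have absolute value at most $2^H$ and have a common denominator that is at most $2^H$.

**Lemma 1.** *Let $A,B,U,E$ be short matrices of sizes $\nu\times\nu$, $N\times\nu$, $\nu\times k$ and $N\times k$, with $A$ nonsingular and $k\le\nu$. Then $E-BA^{-1}U$ has height $O(\nu\ell)$. If $X$ and $Y$ have $k$ columns and height at most $H$, then $\binom XY$ has height at most $2H+k$.*

*Proof.* By the Schur complement formula, a minor of $E-BA^{-1}U$ equals a minor of $\begin{pmatrix}A&U\\B&E\end{pmatrix}$ of order at most $2\nu$, divided by $\det A$. Hadamard's inequality gives the first claim. By Laplace expansion, a minor of $\binom XY$ is a signed sum of at most $2^k$ products of a minor of $X$ and a minor of $Y$. This gives the second. ∎

In the next two lemmas, $W$ is a given rational $N\times k$ matrix of height at most $H$, where $H\ge k$. Both lemmas decompose $WW^T$ by repeated use of the identity

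$$WW^T-W'W'^T=a(Wb)^T+(W'b)a^T,\qquad W'=W-ab^T. \tag{5}$$

**Lemma 2.** *In $\tilde O(NkH)$ bit operations one can find integers $q_i\ge2$ and integer vectors $\xi_i,\eta_i$ with entries in $[0,q_i)$ such that $q_{i+1}$ divides $q_i$, $\sum_i\log q_i\le4H$, and*

$$WW^T-\sum_i\xi_i\eta_i^T/q_i\quad\text{is an integer matrix.}$$

*Proof.* Let $\Gamma(W)$ be the subgroup of $(\mathbb Q/\mathbb Z)^N$ generated by the columns of $W$. Its order is $1/|\det Q|$, where $Q$ is a basis of the lattice generated by the columns of $[I\ W]$. By the Cauchy–Binet formula, $\det Q$ is an integer combination of $1$ and the minors of $W$. It is nonzero, so $|\Gamma(W)|\le2^H$.

One step goes as follows. Let $q$ be the least common denominator of the entries of $W$. If $q=1$, stop. Otherwise put $Z=qW$, reduce $Z$ modulo $q^2$, and replace $W$ by $Z/q$. This changes neither $\Gamma(W)$ nor $WW^T$ modulo 1.

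We now find integer vectors $f,g$ with $f^TZg\equiv1\pmod q$. Given integer vectors $y,y'$, let $d$ be the gcd of $q$ and the entries of $y$, and let

$$t=q/\gcd\bigl(q,\ d^{\lceil\log q\rceil}\bmod q\bigr).$$

This is the largest divisor of $q$ that is coprime to $d$. Consider $y+ty'$ modulo a prime divisor of $q$. If the prime does not divide $d$, this vector equals $y$, which is nonzero. If it does, the vector is a unit multiple of $y'$. So $y+ty'$ vanishes modulo that prime only if both $y$ and $y'$ do.

No prime divisor of $q$ divides all entries of $Z$. Combining the columns one at a time in this way, modulo $q$, gives $g$ such that no prime divisor of $q$ divides all entries of $Zg$. Combining those entries in the same way gives $f$ such that $f^TZg$ is a unit modulo $q$. We multiply $f$ by the inverse of this unit, modulo $q$.

Apply (5) with $a=Wg$ and $b=Z^Tf$. The two terms on the right are outer products of integer vectors, divided by $q^2$. Output them with modulus $q^2$, reducing the vectors modulo $q^2$, and continue with $W'$. Its least common denominator divides $q$. The step costs $\tilde O(Nk\log q)$.

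The columns of $W'$ are integer combinations of those of $W$, so $\Gamma(W')\subseteq\Gamma(W)$. The homomorphism $y\mapsto f^Ty\bmod1$ sends $Wg$ to $1/q$. It vanishes on $\Gamma(W')$, because

$$f^TW'=(1-f^TZg)\,b^T/q$$

is integral. Therefore $|\Gamma(W')|\le|\Gamma(W)|/q$, and the product of the values of $q$ over all steps is at most $2^H$. Both bounds follow. ∎

A *dyadic* number is one with a finite binary expansion. Its length counts the digits on both sides of the point.

**Lemma 3.** *In $\tilde O(NkH)$ bit operations one can find at most $2k$ pairs of dyadic vectors $\xi_i,\eta_i$, with entries of length at most $\beta_i$, such that $\sum_i\beta_i=O(H+k\log2k)$ and every entry of $WW^T-\sum_i\xi_i\eta_i^T$ has absolute value at most $8k^2$.*

*Proof.* Let $\mu$ be the largest absolute value of an entry of the current matrix $W$. If $\mu<2$, stop; the entries of $WW^T$ are then at most $4k$ in absolute value.

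Otherwise truncate the entries toward zero to multiples of $2^{-\lceil\log\mu\rceil}$, and call the result $\hat W$. Each entry moves by at most $1/\mu$, so each entry of $WW^T$ moves by at most $2k$. Choose as pivot an entry of $\hat W$ of largest absolute value, which is at least $\mu/2$. Let $a$ be its column, and let $b^T$ be its row divided by the pivot.

Apply (5) to $\hat W$, so that $W'=\hat W-ab^T$. Output the two terms after truncating $\hat Wb$ and $W'b$ to the same grid. This adds an error of at most 2 to each entry. Continue with $W'$.

After the first truncation, all numbers in the step have $O(\log\mu+\log2k)$ bits. The step therefore costs $\tilde O(Nk\log\mu)$, where the work of scanning and truncating $W$ is charged to the preceding step or to the input. The pivot row and column become zero and stay zero, so there are at most $k$ steps. The total error is at most $k(2k+2)+4k\le8k^2$.

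It remains to bound $\sum_j\log\mu_j$, where $j$ numbers the steps. Let $W_0$ be the input, let $E_j$ be the change made by the first truncation of step $j$, and let $E=\sum_jE_j$. The entries of $E$ are at most $k$ in absolute value. Each $E_j$ vanishes on the pivot rows and columns of all earlier steps.

Run exact Gaussian elimination on $W_0+E$ with our pivot positions. By induction, its matrix at step $j$ is $\hat W_j+\sum_{j'>j}E_{j'}$, which has the same pivot row and column as $\hat W_j$. So the product of our pivots is, up to sign, a minor of $W_0+E$. This minor is a signed sum of at most $4^k$ products of a minor of $W_0$ and a minor of $E$. Hence

$$\prod_j(\mu_j/2)\le4^k\,2^H\,k^{2k},$$

and $\sum_j\log\mu_j=O(H+k\log2k)$. ∎

**Lemma 4.** *Let $X$ and $Y$ be given rational matrices of sizes $N\times k$ and $\nu\times k$ and of height $O(\nu\ell)$, with $k\le\nu$. In $\tilde O(kN\nu\ell)$ bit operations one can build a* compressed form *of $XY^T$. From it, the product of $XY^T$ or its transpose with a short vector is computed exactly in $\tilde O(N\nu\ell)$ bit operations.*

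*Proof.* The matrix $W=\binom XY$ has height $O(\nu\ell)$, and both $XY^T$ and $YX^T$ are blocks of $WW^T$. So it suffices to compute $WW^Ty$ for short $y$. Choose an integer $e=O(\ell)$ with $4^{-e}\cdot8k^2\cdot2N2^\ell<1/2$. Store the output of Lemma 2 for $W$ and the output of Lemma 3 for $2^eW$. The latter matrix also has height $O(\nu\ell)$.

The first decomposition gives $WW^Ty$ modulo 1. Reduce $y$ successively modulo $q_1,q_2,\dots$, form the vectors $\xi_i(\eta_i^Ty)\bmod q_i$, and add the corresponding fractions from the last to the first. Since the moduli form a divisibility chain, the cost is $\tilde O(N(\ell+\sum\log q_i))$.

The second decomposition, divided by $4^e$, gives $WW^Ty$ with an error below $1/2$ in each entry. Forming its terms and adding them in a balanced tree costs $\tilde O(N\sum(\beta_i+\ell))$.

Both costs are $\tilde O(N\nu\ell)$. To finish, subtract the exact fractional part from the approximation and round to the nearest integer. This gives the exact integer part. ∎

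### 4.2 Rank-one updates

Let $\nu\ge2$ be a power of two. Consider short matrices $A_t$ and $B_t$ of sizes $\nu\times\nu$ and $N\times\nu$, for $t=0,1,\dots$. Assume that $A_t$ is nonsingular, that the first $\nu$ rows of $B_t$ form the identity, and that

$$A_t=A_{t-1}+u_tv_t^T,\qquad B_t=B_{t-1}+w_tv_t^T,$$

where the short vectors $u_t,v_t,w_t$ are revealed at time $t$. Put $T_t=B_tA_t^{-1}$. A *query* asks for the exact value of $T_ty$ or $T_t^Ty$ for a short vector $y$. In particular, queries give $A_t^{-1}y$ and $A_t^{-T}y$.

**Theorem 2.** *If $T_0$ is short and given, every update and every query can be processed deterministically in $\tilde O(N\nu\ell)$ bit operations in the worst case.*

*Proof.* Let $\sigma<\tau\le\sigma+\nu$, and let $U,V,E$ have the columns $u_t,v_t,w_t$ for $\sigma<t\le\tau$. Then

$$T_\tau A_\sigma=B_\tau-T_\tau UV^T=B_\sigma+(E-T_\tau U)V^T,$$

and so

$$T_\tau-T_\sigma=XY^T,\qquad X=E-T_\tau U,\quad Y=A_\sigma^{-T}V. \tag{6}$$

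Both factors have height $O(\nu\ell)$ by Lemma 1. We build compressed forms of two kinds of matrices.

- A *block of length $k$* is a difference $T_\tau-T_{\tau-k}$, where $k\le\nu$ is a power of two that divides $\tau$.
- An *anchor* is a matrix $T_\tau$ with $\tau$ divisible by $\nu$, factored as $X=T_\tau$, $Y=I$. Lemma 1 applies to it as well. The anchor $T_0$ is used in its explicit form.

We show by induction on $t$ that, once update $t$ has been processed, $T_t$ can be queried within the stated bound.

The block of length one that ends at $t$ is built during update $t$. Substituting $T_t=T_{t-1}+XY^T$ into the formula for $X$ in (6) gives

$$X=\frac{w_t-T_{t-1}u_t}{1+v_t^TA_{t-1}^{-1}u_t}.$$

The denominator equals $\det A_t/\det A_{t-1}\ne0$. So two queries to $T_{t-1}$ provide $X$ and $Y$, and Lemma 4 applies.

A block of length $k\ge2$ that ends at $\tau$ needs $k$ queries to $T_\tau$, $k$ queries to $T_{\tau-k}$, and Lemma 4. We spread this work of $\tilde O(kN\nu\ell)$ evenly over updates $\tau+1,\dots,\tau+k$. An anchor is treated in the same way, with $k=\nu$. At most one anchor and one block of each length are under construction at a time. Hence an update costs $\tilde O(N\nu\ell)$.

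To query $T_t$, put $t_0=t$. For $1\le i\le\log\nu$, let $t_i$ be the largest multiple of $2^i$ not exceeding $t-2^i$, or $0$ if $t<2^i$. The anchor at $t_{\log\nu}$ is finished, and so is every block of length $2^i$ that ends at or before $t_i$. The difference $t_i-t_{i+1}$ is a nonnegative multiple of $2^i$ and is less than $4\cdot2^i$. Thus $T_t$ is the sum of one finished anchor and at most three finished blocks of each length. Applying Lemma 4 to each term answers the query. ∎

Data more than $O(\nu)$ updates old are never used again, so $\tilde O(N\nu^2\ell)$ bits of memory suffice. This matches the worst-case size of $T_t$ itself.

### 4.3 Update of $\mathcal S$ and directional search

Let $\ell=2L+\lceil\log(16mn)\rceil$, let $\nu$ be the least power of two greater than $\min(m,n+1)$, and let $N=\nu+n$.

We store a nonempty affinely independent set $\mathcal R$ in slots $1,\dots,\nu-1$, some of which may be empty. It equals $\mathcal S$ at the start of an iteration and $\mathcal S'$ during Step 3. The point $p$ is inserted when the iteration ends. Write $p_{(j)}$ for the point in slot $j$.

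Let $A$ be the matrix of the following system in the unknowns $(z,\pi)$, where the sums run over the occupied slots:

$$\sum_l\pi_l=1,\qquad z+2\sum_lp_{(j)}^Tp_{(l)}\pi_l=y_j\ \ (j\text{ occupied}),\qquad\pi_j=0\ \ (j\text{ empty}). \tag{7}$$

Let $B$ be the matrix of the map $(z,\pi)\mapsto(z,\pi,\sum_l\pi_lp_{(l)})$. Both matrices are short.

The matrix $A$ is nonsingular. Indeed, in the homogeneous system, multiplying equation $j$ by $\pi_j$ and summing gives $\|\sum_l\pi_lp_{(l)}\|^2=0$. Affine independence gives $\pi=0$, and then $z=0$.

Two queries to $T=BA^{-1}$ provide the data for Steps 2 and 3.

- With $y_j=\|p_{(j)}\|^2$ we obtain the circumcenter $c$ of $\mathcal R$, its coefficients $\pi$, and $\rho^2=z+\|c\|^2$.
- With $y_j=2p_{(j)}^Tp$ we obtain the projection $p'$ and its coefficients $\omega$, because (7) then says that $p_{(j)}^T(p-p')$ does not depend on $j$. In particular, we learn whether $p\in\operatorname{aff}(\mathcal R)$.

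Inserting a point in an empty slot $j$ takes two rank-one updates with short vectors. The first gives column $j$ of $A$ and of $B$ its new entries, except that $A_{jj}$ remains 1. Row $j$ of $A$ is still a unit vector, so $\det A$ is unchanged. The second replaces row $j$ of $A$. A removal performs these updates in reverse.

We start with one point, in slot 1. Then $A^{-1}$ is the direct sum of $\begin{pmatrix}-2\|p_{(1)}\|^2&1\\1&0\end{pmatrix}$ and an identity matrix, and $T_0$ is short. So all hypotheses of Theorem 2 hold.

### 4.4 Optimality check

Let $x$ and $z=r^2-\|x\|^2$ describe the current ball. A point $p$ is uncovered exactly when

$$\|p\|^2-2p^Tx-z>0. \tag{8}$$

After clearing denominators, this asks for the sign of $a^Ty$. Here $a=(\|p\|^2,-2p,-1)$ satisfies $\|a\|_1\le2^\ell$, and $y$ is a positive multiple of $(1,x,z)$ with integer entries of $O(\nu\ell)$ bits. Direct evaluation costs $\tilde O(n^2L)$ per point. The next lemma saves a factor $n$ by adapting Nisan's communication protocol for threshold functions.

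**Lemma 5.** *Let $y\in\mathbb Z^{n+2}$ have entries of absolute value less than $2^{K\ell}$, where $\ell\ge3$, and let $0<\delta<1/2$. After a randomized preprocessing of expected cost $\tilde O(nK\ell)$, the sign of $a^Ty$ can be computed in $\tilde O(n\ell)$ bit operations for any integer vector $a$ with $\|a\|_1\le2^\ell$. For each fixed $a$, the error probability is at most $\delta$. Here $\tilde O$ also hides powers of $\log(1/\delta)$.*

*Proof.* For $0\le j\le K$, let $y^{(j)}$ be $y/2^{j\ell}$ with its entries truncated toward zero to integers, and let $\gamma_j=a^Ty^{(j)}$. Then

$$|\gamma_j-2^{-j\ell}a^Ty|\le2^\ell,\qquad|\gamma_j-2^\ell\gamma_{j+1}|\le2^{2\ell}. \tag{9}$$

Call $j$ *small* if $|\gamma_j|\le2^\ell$, and let $\bar\gamma_j$ be a residue of $\gamma_j$ modulo $2^{3\ell}$ of least absolute value. The index $K$ is small. If $0$ is small, then $a^Ty=\bar\gamma_0$.

Otherwise bisection finds an index $j$ that is not small while $j+1$ is small; this needs no monotonicity. By (9), $\gamma_j$ has the sign of $a^Ty$ and satisfies $|\gamma_j|\le2^{2\ell+1}$. So $\gamma_j=\bar\gamma_j$, and we return its sign.

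To test whether an index is small, the preprocessing draws a random prime $q$ and tabulates every $y^{(j)}$ modulo $2^{3\ell}$ and modulo $q$. The first table is read off the binary digits, and the second is computed by Horner's rule. We declare $j$ small if $|\bar\gamma_j|\le2^\ell$ and $\gamma_j\equiv\bar\gamma_j\pmod q$. This takes one inner product with each table.

An error requires $q$ to divide one of the nonzero numbers $\gamma_j-\bar\gamma_j$. Together these have $O(K^2\ell)$ prime divisors. It therefore suffices to draw $q$ uniformly from the primes below a bound polynomial in $K\ell/\delta$, which takes polylogarithmic expected time. ∎

We combine this test with Clarkson's reweighting. Every point has a weight, initially 1. Put $\varepsilon=1/(3n+3)$. The *randomized check* prepares Lemma 5 afresh, with $\delta=1/(m^2n)$, and proceeds as follows.

1. Draw $\lceil\varepsilon^{-1}\ln m\rceil$ points independently, with probabilities proportional to their weights, and test them. If one is reported uncovered, it is the candidate.

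2. Otherwise perform a *scan*: test all points, and let $\mathcal V$ be the set reported uncovered. Any member of $\mathcal V$ is the candidate. If $\mathcal V$ is nonempty and has at most an $\varepsilon$ fraction of the total weight, double the weights in $\mathcal V$. Reset all weights to 1 as soon as more than $\varepsilon^{-1}\ln m$ doublings have occurred since the last reset.

3. Evaluate (8) directly for the candidate, and return it if it is uncovered. If it is covered, or if there is no candidate, evaluate (8) directly for all points. Then return an uncovered point or declare optimality.

The last step makes the answer correct for every outcome of the random choices.

## 5 Complexity results

**Theorem 3.** *Let $\mathcal P$ consist of $m$ points of $\mathbb Z^n$ with coordinates of absolute value less than $2^L$. The algorithm of Dearing and Zeck can be executed exactly within the following numbers of bit operations.*

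*(a) The initialization, each execution of Step 2 and each directional search take $\tilde O(n\min(m,n)L)$, deterministically and in the worst case, whichever points are chosen in Step 1. Thus Steps 2 and 3 of the first $J$ iterations cost $\tilde O(Jn^2L)$.*

*(b) With the cost of each of these operations raised to $\tilde O(mnL)$, every optimality check deterministically obtains all $m$ exact squared distances to the center, also in $\tilde O(mnL)$.*

*(c) With the randomized check, the algorithm always returns the exact center and squared radius of $MB(\mathcal P)$. Its total expected cost is $\tilde O((m+\mathbb EJ)\,n^2L)$, where $J$ is its number of iterations.*

*Proof.* (a) By Theorem 1 and Section 4.3, each of these operations consists of:

- $O(1)$ updates and queries;
- $O(\nu)$ inner products of input points;
- $O(n)$ further operations on fractions.

The entries returned by a query are long and have the common denominator $\det A$. So the squared norms in (2), their partial sums, and the ratios in (3) are long. So is $\theta_0$, which is zero or one such ratio. By Theorem 2, the cost is $\tilde O((\nu+n)\nu\ell)=\tilde O(n\min(m,n)L)$. The first $J$ iterations contain at most $2J$ searches.

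(b) Append to $B$ the $m$ rows of the map $(z,\pi)\mapsto\bigl(z+2\sum_lp_i^Tp_{(l)}\pi_l\bigr)_{i=1}^m$. An insertion or removal still changes one column of $B$, and this column is computed in $\tilde O(mnL)$. The query for the circumcenter now gives the left side of (8) for every point. Theorem 2 applies with $N=\nu+n+m$, and $N\nu=O(mn)$.

(c) Call a check *faulty* if the test of Lemma 5 is wrong for some point of $\mathcal P$. Call it a *miss* if the uncovered points have more than an $\varepsilon$ fraction of the weight but the sample contains none of them. Given the past, a check is faulty with probability at most $1/(mn)$ and is a miss with probability at most $1/m$. There are $J+1$ checks. So the number $F$ of faulty checks and the number $M$ of misses satisfy

$$\mathbb EF\le\frac{\mathbb EJ+1}{mn},\qquad\mathbb EM\le\frac{\mathbb EJ+1}{m}. \tag{10}$$

Fix a support set $\mathcal S^*$ with $MB(\mathcal S^*)=MB(\mathcal P)$. The current radius never exceeds the optimal one. Hence, by uniqueness of $MB(\mathcal S^*)$, a current ball that covers $\mathcal S^*$ is optimal. Every doubling in a check that is not faulty therefore doubles the weight of a point of $\mathcal S^*$.

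Suppose that $k$ doublings and no faulty check have occurred since the last reset. Comparing the heaviest point of $\mathcal S^*$ with the total weight gives

$$2^{k/(n+1)}\le m(1+\varepsilon)^k\le m\exp\frac{k}{3(n+1)}.$$

Since $\ln2>2/3$, this implies $k\le\varepsilon^{-1}\ln m$. So there are at most $F$ resets, and at most $(F+1)(\varepsilon^{-1}\ln m+1)$ doublings in all. The reset rule also keeps the total weight below $2m^2$. Points can therefore be sampled in polylogarithmic expected time, using prefix sums recomputed at each scan.

Every scan belongs to a faulty check, a miss, a doubling or the last check. By (10), the expected number of scans is $\tilde O(n+\mathbb EJ/m)$, and each costs $\tilde O(mnL)$. Direct evaluation for all points occurs at most $F+1$ times and costs $\tilde O(mn^2L)$ each time. The rest of a check has expected cost $\tilde O(n^2L)$. Adding these costs to those of (a) proves the claim. ∎

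We finish by showing that $n^2L$ cannot be lowered, even on average over a run, if the centers are written down.

**Theorem 4.** *For all sufficiently large $n$ and all $L\ge3\log n$, there is an instance with $m=n$ on which every run has $n-2$ iterations, and the centers of these iterations, written as vectors of fractions, occupy $\Omega(n^3L)$ bits in total.*

*Proof.* By Chebyshev's estimates, $[2^{L-1},2^L)$ contains $\Omega(2^L/L)$ primes. Cut this interval into $2n$ equal parts. One part contains $n$ primes $a_1<\dots<a_n$, and these satisfy $a_1^2\ge(1-1/n)a_n^2$. Let $p_i=a_ie_i$, where $e_i$ is the $i$-th unit vector.

For a subset $\mathcal S$ of size $s\ge2$, system (7) for the circumcenter has the solution

$$z=\frac{s-2}{\sum_{p_j\in\mathcal S}a_j^{-2}},\qquad\pi_j=\frac{a_j^2-z}{2a_j^2}.$$

Here $z\le(1-2/n)a_n^2<a_1^2$. So all $\pi_j$ are positive, and by (8) every point outside $\mathcal S$ is uncovered. In a search, the coefficients of the points of $\mathcal S'$ are positive at both $\theta_0$ and $\theta_b$, so no point is ever removed. The iterations thus produce support sets of sizes $3,\dots,n$.

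For $s\ge3$, the reduced denominator of $\sum a_j^{-2}$ is $\prod a_j^2$, so the reduced numerator of $z$ is at least this product. Since $z<a_1^2$, the denominator of $z$ is at least $4^{(L-1)(s-1)}$. For $p_j\in\mathcal S$, the coordinate $x_j=\pi_ja_j$ satisfies $z=a_j^2-2a_jx_j$. Its denominator is therefore a multiple of that of $z$. The center occupies $\Omega(s^2L)$ bits, and summing over $s$ completes the proof. ∎

Theorem 4 does not apply to an implementation that reports only the support sets. Whether those can be found with $O(n^{2-c}L)$ bit operations per iteration on every input, for some $c>0$, is left open.
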